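\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Typicality Matching Theorem for Correlated Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the matching of two correlated random graphs on $n$ vertices whose edges take finitely many values. Shirani, Garg and Erkip showed that typicality matching labels almost all vertices correctly if the mutual information between corresponding edges is $\omega(\log n/n)$ and their joint distribution is bounded away from zero. We give a short, self-contained proof. The indices that a permutation moves up are separated from those that it moves down, and on each of these sets a product of likelihood ratios has mean one. Markov's inequality then takes the place of cycle decompositions, the method of types and exponential concentration inequalities. A further argument, not needed for the theorem, removes the lower bound on the distribution.
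\end{abstract}

\section{Introduction}

Two networks recorded on the same population tend to resemble each other. When the identities are known in one and hidden in the other, this resemblance may reveal the hidden identities. Recovering them is the graph matching problem, which arises in the study of privacy, in computational biology and in pattern recognition.

In the usual random model \cite{PG}, corresponding edges are correlated and different vertex pairs are independent. For binary edges, exact recovery was studied in \cite{CK16,CK17} through generating functions attached to the cycles of a permutation, and in \cite{relax} through a bounded differences inequality. Recovery of almost all vertices in sparse graphs was treated in \cite{CKMP}. Sharp thresholds for binary and Gaussian edges were found in \cite{WXY}, and partially correlated graphs were considered in \cite{HSY}. Both works estimate moment generating functions along cycles.

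For an arbitrary finite alphabet, Shirani, Garg and Erkip \cite{SGE18} proposed to output a labeling that makes the two adjacency matrices jointly typical. Their main theorem says that this labels almost all of the $n$ vertices correctly when
\[
I(X;Y)=\omega\Big(\frac{\log n}{n}\Big),
\]
where $(X,Y)$ is a pair of corresponding edge values whose distribution is bounded away from zero. The difficulty is that the edge pairs produced by a wrong labeling are dependent. In \cite{SGE18}, the permutation is put in a standard form, short cycles are estimated one at a time, and long cycles are cut into pieces. The same authors later gave other arguments \cite{SGE20,SGE21}. The simplest that we know for general alphabets is that of \cite[Theorem~1]{SGE20}. It divides the indices of the standard form into four classes, applies the method of types to each, and sums over quadruples of types. The resulting exponent must then be compared with $I(X;Y)$.

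In this work, we ask only whether a permutation $\pi$ has $\pi(i)>i$ or $\pi(i)<i$. The edge pairs within each of these two classes are still dependent. However, their likelihood ratios can be averaged out one at a time, and this is enough. We obtain the whole of \cite[Theorem~2]{SGE18}, for the same algorithm, using no tail bounds other than those of Markov and Chebyshev.

The closest earlier argument is \cite[Lemma~3]{SGE20}. It treats a single cycle without fixed points by applying the Cauchy--Schwarz inequality to the likelihood ratios at odd and at even positions. Cancelling the fixed edges, and bounding the true and the mismatched edges separately, is as in \cite{WXY,HSY}. The count of displaced pairs is a weak form of one in \cite{CK16}. Three further ingredients are classical: the forward and the backward arcs of an ordered digraph each form an acyclic graph, products of likelihood ratios are martingales, and averaging a likelihood ratio with $1$ keeps it away from zero. Our contribution is to combine these so that the cycle structure never enters.

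Section~\ref{sec:model} sets up the model. Section~\ref{sec:perm} states the bound for permuted sequences, Section~\ref{sec:algo} states the matching theorems, and Section~\ref{sec:end} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:peel} and Appendices A and B.

\section{Problem Formulation}
\label{sec:model}

We use the model and the success criterion of \cite{SGE18}, where $(X,Y)$ is written $(X_1,X_2)$. The number $l\geq2$ of edge values is fixed, and logarithms are natural. Put $N=n(n-1)/2$, and list the two-element subsets of $[1,n]$ in any order as $e_1,\dots,e_N$.

\begin{Definition}
A marked graph on an $n$-element vertex set $\mathcal V$ assigns a value in $[0,l-1]$ to each unordered pair of distinct vertices. A labeling is a bijection $\sigma:\mathcal V\to[1,n]$. The upper triangle $U_\sigma$ is the sequence of length $N$ whose $i$th entry is the value of the pair $\sigma^{-1}(e_i)$.
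\end{Definition}

\begin{Definition}
Two random marked graphs with labelings $\sigma^1,\sigma^2$ form a correlated pair with distribution $P$ if their upper triangles $X^N=U^1_{\sigma^1}$ and $Y^N=U^2_{\sigma^2}$ are such that the pairs $(X_i,Y_i)$, $i\in[1,N]$, are independent and each has distribution $P$.
\end{Definition}

The distribution $P=P_n$ may depend on $n$. We discard symbols of marginal probability zero, so that $Q(x,y)=P_X(x)P_Y(y)$ is positive, and write
\[
I=I(X;Y)=\sum P\log\frac PQ .
\]
Sums without a stated range run over all $(x,y)$.

\begin{Definition}
A matching algorithm is given both graphs and $\sigma^1$, and outputs a labeling $\hat\sigma$ of the second graph. It succeeds if $\Pr(\hat\sigma(v)=\sigma^2(v))\to1$ as $n\to\infty$, where $v$ is an independent, uniformly chosen vertex. A family $(\mathcal P_n)_{n\in\mathbb N}$ of sets of distributions is achievable if some algorithm succeeds for each choice of $P_n\in\mathcal P_n$.
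\end{Definition}

A labeling $\sigma$ of the second graph determines the permutation $\tau=\sigma^2\circ\sigma^{-1}$ of $[1,n]$. The number of points moved by $\tau$ equals the number of vertices that $\sigma$ labels incorrectly. In turn, $\tau$ induces a permutation $\pi$ of $[1,N]$ by $e_{\pi(i)}=\tau(e_i)$, and
\[
U^2_\sigma=\pi(Y^N):=(Y_{\pi(1)},\dots,Y_{\pi(N)}).
\]

\section{Permutations of Correlated Sequences}
\label{sec:perm}

In this section, the pairs $(X_i,Y_i)$ are independent with distribution $P$, and $\pi$ is any permutation of $[1,N]$.

\begin{Definition}
The typical set $A^N_\epsilon$ consists of the pairs of sequences $(x^N,y^N)$ such that, for every $(x,y)$, the number of indices $i$ with $(x_i,y_i)=(x,y)$ differs from $NP(x,y)$ by at most $\epsilon N$.
\end{Definition}

The following lemma deals with all of the dependence caused by $\pi$.

\begin{Lemma}
\label{lem:peel}
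Let $g\geq0$ satisfy $\sum_xP_X(x)g(x,y)\leq1$ for every $y$. Then each of
\[
W_+=\prod_{i:\pi(i)>i}g(X_i,Y_{\pi(i)}),\quad
W_-=\prod_{i:\pi(i)<i}g(X_i,Y_{\pi(i)})
\]
has expectation at most $1$.
\end{Lemma}

\begin{proof}
Let $i$ be the smallest index in the product $W_+$. Every variable in the product other than $X_i$ has an index larger than $i$, since $\pi(j)>j\geq i$ for each factor $g(X_j,Y_{\pi(j)})$. So $X_i$ is independent of all the other variables, and it occurs in only one factor. Averaging over $X_i$ replaces that factor by at most $1$. Repeat with the remaining factors until none is left. For $W_-$, start from the largest index.
\end{proof}

The lemma implies that a pair of sequences is unlikely to be typical both before and after many indices are moved.

\begin{Theorem}
\label{th:perm}
Let $0<c\leq\frac12$, and suppose that $P_X(x)\geq c$ for all $x$. If $\pi$ moves $m$ indices, then for every $\epsilon>0$,
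\begin{multline*}
\Pr\big((X^N,Y^N)\in A^N_\epsilon,\ (X^N,\pi(Y^N))\in A^N_\epsilon\big)\\
\leq\exp\Big(-\frac{c\,mI}{12}+l^2\epsilon N\log\frac1c\Big).
\end{multline*}
\end{Theorem}

See Appendix A for the proof. There is no restriction on the number of fixed points. This matters because a labeling with many errors can still fix a constant fraction of the pairs.

\section{Performance of Typicality Matching}
\label{sec:algo}

For a tolerance $\epsilon=\epsilon_n$, the typicality matching algorithm of \cite{SGE18} outputs a random element of
\[
\widehat\Sigma=\{\sigma:(U^1_{\sigma^1},U^2_\sigma)\in A^N_\epsilon\}.
\]
If this set is empty, we let the output be arbitrary. The main theorem is the following.

\begin{Theorem}
\label{th:main}
Suppose that $P_n$ is bounded away from zero and that
\begin{equation}
I=\omega\Big(\frac{\log n}{n}\Big).
\label{eq:cond}
\end{equation}
Let $\epsilon=\omega(1/n)$ and $\epsilon=o(I)$. Then for every fixed $\alpha>0$, with probability tending to one, $\widehat\Sigma$ contains $\sigma^2$ and each of its elements labels fewer than $\alpha n$ vertices incorrectly. Hence typicality matching succeeds, and a family $(\mathcal P_n)$ is achievable if all of its sequences satisfy the two hypotheses on $P_n$.
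\end{Theorem}

See Appendix B for the proof.

\begin{Remark}
The tolerance in \cite{SGE18} is $\omega(1/n)$ and $O(\log n/n)$, the second condition appearing in the proof there. By \eqref{eq:cond}, every such tolerance is covered. Of the lower bound on $P_n$, we use only that the nonzero values of $P_X$ are at least a constant. In particular, $P_n$ may have zero entries.
\end{Remark}

With a smaller tolerance, Lemma~\ref{lem:peel} also handles distributions with no lower bound, such as those of sparse graphs.

\begin{Theorem}
\label{th:sparse}
The conclusions of Theorem~\ref{th:main} hold for every sequence $P_n$ that satisfies \eqref{eq:cond}, provided that $\epsilon=\omega(1/n)$ and $\epsilon=o(I/\log n)$.
\end{Theorem}

Such tolerances exist by \eqref{eq:cond}. This supplement is proved in Appendix C. For binary edges, comparable or sharper conditions are known for other estimators \cite{CKMP,WXY,HSY}.

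\section{Conclusion}
\label{sec:end}

We have reproved the typicality matching theorem of Shirani, Garg and Erkip from an elementary lemma on the indices that a permutation moves up or down. The only feature of the permutation that enters the bound is the number of indices it moves. The same lemma shows that the mutual information condition alone suffices on any fixed alphabet. We have not tried to optimize constants.

\appendix

\subsection{Proof of Theorem \ref{th:perm}}

Define
\begin{equation}
g(x,y)=\frac{P(x,y)+Q(x,y)}{2Q(x,y)}=\frac12+\frac{P_{X|Y}(x|y)}{2P_X(x)}.
\label{eq:g}
\end{equation}
Then $c\leq g\leq1/c$, and $g$ satisfies the hypothesis of Lemma~\ref{lem:peel}. Let $\rho=\E[1/g(X,Y)]=\sum 2PQ/(P+Q)$. Since $\sum(P+Q)/2=1$,
\begin{equation}
1-\rho=\sum\frac{(P-Q)^2}{4gQ}\geq\frac c4\sum\frac{(P-Q)^2}{Q}\geq\frac{cI}{4}.
\label{eq:rho}
\end{equation}
The last step holds because $\sum(P-Q)^2/Q=\sum P(P/Q-1)$ and $u-1\geq\log u$. Thus $\rho\leq e^{-cI/4}$.

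Take $W_+$ and $W_-$ from Lemma~\ref{lem:peel}, and let
\[
W_0=\prod_{i:\pi(i)\neq i}\frac1{\rho\,g(X_i,Y_i)},\qquad W=W_+W_-W_0 .
\]
The factors of $W_0$ are independent and have mean one. By the lemma and the inequality of arithmetic and geometric means,
\[
\E W^{1/3}\leq\tfrac13\,\E(W_++W_-+W_0)\leq1 .
\]
On the other hand,
\[
W=\rho^{-m}\prod_{i=1}^N\frac{g(X_i,Y_{\pi(i)})}{g(X_i,Y_i)},
\]
since each fixed point of $\pi$ contributes a factor $1$. Suppose that both pairs of sequences are typical. Then, for each of the at most $l^2$ pairs $(x,y)$, the numbers of occurrences of $(x,y)$ in the numerator and in the denominator differ by at most $2\epsilon N$. Therefore
\[
W\geq e^{c\,mI/4}\,c^{2l^2\epsilon N}.
\]
Markov's inequality for $W^{1/3}$ gives the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

Under the correct labeling, the number of occurrences of each $(x,y)$ is binomial, with mean $NP(x,y)$ and variance at most $N/4$. By Chebyshev's inequality and $\epsilon=\omega(1/n)$,
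\begin{equation}
\Pr(\sigma^2\notin\widehat\Sigma)\leq\frac{l^2}{4N\epsilon^2}\to0 .
\label{eq:true}
\end{equation}

Now let $\sigma$ label at least $\alpha n$ vertices incorrectly, and let $\tau,\pi$ be as in Section~\ref{sec:model}. If $\tau(a)\neq a$, then $\tau$ moves each of the $n-2$ pairs $\{a,b\}$ with $b\notin\{a,\tau(a)\}$. Each pair is counted at most twice in this way. So for $n\geq3$, the permutation $\pi$ moves at least $\alpha n(n-2)/2\geq\alpha N/2$ indices.

Fix $c\in(0,\frac12]$ with $P_X\geq c$ for all large $n$. There are at most $n^n$ labelings. By Theorem~\ref{th:perm}, the probability that $\widehat\Sigma$ contains both $\sigma^2$ and a labeling with at least $\alpha n$ errors is at most
\[
\exp\Big(n\log n-\frac{c\alpha NI}{24}+l^2\epsilon N\log\frac1c\Big).
\]
This tends to zero, because $NI=\omega(n\log n)$ and $\epsilon=o(I)$. Together with \eqref{eq:true}, it proves the claim about $\widehat\Sigma$. A uniformly chosen vertex is therefore labeled incorrectly with probability at most $\alpha+o(1)$, and $\alpha$ is arbitrary. \hfill$\square$

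\subsection{Proof of Theorem \ref{th:sparse}}

We truncate $g$ and, as in \cite{WXY}, control the true edges by a union bound over sets of vertices. Throughout, $n$ is large.

With $g$ as in \eqref{eq:g}, let $h=\min(g,n)$, so that $|\log h|\leq\log n$. Put $Z=\log h(X,Y)$, $Z_i=\log h(X_i,Y_i)$ and $\mu=\E Z$. We have $g\geq\sqrt{P/Q}$, $\log h\geq\log g-g/n$, and $\E g(X,Y)\leq\E[1/P_X(X)]\leq l$. Hence
\[
\mu\geq\frac I2-\frac ln\geq\frac I3 .
\]
The equality in \eqref{eq:rho} needs no lower bound on $P$ and shows that $\rho\leq1$. As $1/h\leq1/g+1/n$, it follows that $\E e^{-Z}\leq1+1/n$.

For all real $z$,
\[
z^2\leq(2+|z|)(e^{-z}-1+z).
\]
For $z\leq0$, this follows from $e^{-z}\geq1-z+z^2/2$. For $z\geq0$, the difference of the two sides is $(2+z)e^{-z}+z-2$, which vanishes at $0$ and has derivative $1-(1+z)e^{-z}\geq0$. Consequently,
\[
\E Z^2\leq(2+\log n)(\mu+1/n)\leq2\mu\log n .
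\]
Let $s=1/(4\log n)$. Since $e^{-u}\leq1-u+u^2$ for $|u|\leq1$,
\[
\E e^{-sZ}\leq1-s\mu+2s^2\mu\log n\leq e^{-s\mu/2}.
\]

For $D\subseteq[1,n]$, let $M_D=\{i:e_i\cap D\neq\emptyset\}$. By independence and Markov's inequality, the bound
\begin{equation}
\sum_{i\in M_D}Z_i\geq\frac{\mu|M_D|}2-4n\log n
\label{eq:sets}
\end{equation}
fails with probability at most $e^{-n}$. So it holds for all $D$ with probability at least $1-(2/e)^n$. Next, form $W_+$ and $W_-$ with $h$ in place of $g$. By Lemma~\ref{lem:peel} and Markov's inequality, both are at most $n^n$ for all labelings with probability at least $1-2\,n!/n^n$. In view of \eqref{eq:true}, these two events and $\sigma^2\in\widehat\Sigma$ hold together with probability tending to one. Assume that they do.

Let $\sigma\in\widehat\Sigma$, and let $D$ be the set of points moved by $\tau$. Comparing numbers of occurrences as in Appendix A gives
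\begin{align*}
\sum_{i:\pi(i)\neq i}Z_i&\leq\log(W_+W_-)+2l^2\epsilon N\log n\\
&\leq(2+l^2\epsilon n)\,n\log n .
\end{align*}
The set $M_D$ consists of the indices moved by $\pi$ and at most $n/2$ others, which belong to pairs whose two elements are exchanged by $\tau$. Each of the latter has $Z_i\leq\log n$. Since $|M_D|\geq|D|(n-1)/2$, inequality \eqref{eq:sets} yields
\[
\frac{\mu|D|(n-1)}4\leq(7+l^2\epsilon n)\,n\log n .
\]
Thus $|D|/n=O\big((1/n+\epsilon)(\log n)/I\big)=o(1)$, uniformly over $\sigma\in\widehat\Sigma$. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{PG}
P.~Pedarsani and M.~Grossglauser, ``On the privacy of anonymized networks,'' in \emph{Proc. ACM SIGKDD}, 2011.

\bibitem{CK16}
D.~Cullina and N.~Kiyavash, ``Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching,'' arXiv:1602.01042, 2016.

\bibitem{CK17}
D.~Cullina and N.~Kiyavash, ``Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs,'' arXiv:1711.06783, 2017.

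\bibitem{relax}
V.~Lyzinski, D.~Fishkind, M.~Fiori, J.~T. Vogelstein, C.~E. Priebe, and G.~Sapiro, ``Graph matching: Relax at your own risk,'' arXiv:1405.3133, 2014.

\bibitem{CKMP}
D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor, ``Partial recovery of Erd\H{o}s--R\'enyi graph alignment via $k$-core alignment,'' arXiv:1809.03553, 2018.

\bibitem{WXY}
Y.~Wu, J.~Xu, and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' arXiv:2102.00082, 2021.

\bibitem{HSY}
D.~Huang, X.~Song, and P.~Yang, ``Information-theoretic thresholds for the alignments of partially correlated graphs,'' arXiv:2406.05428, 2024.

\bibitem{SGE18}
F.~Shirani, S.~Garg, and E.~Erkip, ``Typicality matching for pairs of correlated graphs,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~221--225; arXiv:1802.00918.

\bibitem{SGE20}
F.~Shirani, S.~Garg, and E.~Erkip, ``On the joint typicality of permutations of sequences of random variables,'' arXiv:2001.06962, 2020.

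\bibitem{SGE21}
F.~Shirani, S.~Garg, and E.~Erkip, ``A concentration of measure approach to correlated graph matching,'' arXiv:2009.00467, 2020.

\end{thebibliography}

\end{document}
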